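\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}

\title{The cost of energy consumption constraints for a fleet of trains on graded track: a cubic law for small reductions and NP-hardness in general}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rail operator can sell a reduction in peak-time energy by changing the way its trains are driven while keeping all departure and arrival times. Howlett, Kapsis and Pudney described the resulting strategies on level track and left the calculation on graded track open. We solve the problem to leading order for small reductions and show that it is intractable in general. Our trains have constant maximum power, resistance $r_0+r_2v^2$ and no regenerative braking. Steep gradients and speed limits are allowed, and so is a linear resistance term under one pointwise inequality. Suppose that the unconstrained strategies satisfy the usual normal Pontryagin conditions, that the ends of the peak interval avoid switching instants and similar exceptional times, and that some trains are in speedhold at one of these ends. Then the least extra energy needed to remove $D$ joules from the interval is $D^3/(3\Gamma^2)$, with relative error $O(D/M)$ as $D/M\to0$, where $M$ is the mass of the fleet. The number $\Gamma$ is an explicit sum over the trains in speedhold. For several intervals the corresponding law is an isotonic regression, and explicit strategies attain it. For arbitrary constraints we prove that it is NP-hard to approximate the extra energy within any constant factor, even for identical trains on tracks that are level apart from one gentle ramp.
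\end{abstract}

\noindent\textit{MSC 2020:} 49K15, 49K40, 90C60, 93C95.

\noindent\textit{Key words and phrases:} train control, energy consumption constraints, graded track, singular arcs, computational complexity.

\section{Introduction}\label{s:int}

Electricity suppliers pay large customers to use less energy at peak times. Howlett, Kapsis and Pudney~\cite{hkp26} studied how a fleet of trains should respond when its timetable cannot change. They derived necessary conditions, solved the resulting equations numerically on level track, and named the calculation of optimal strategies on graded track as the next task. In this paper we find the cost of a small reduction on graded track in closed form, together with strategies that attain it to leading order. We also show that no efficient algorithm can solve the graded problem for arbitrary constraints unless $\mathrm{P}=\mathrm{NP}$.

\subsection{Application}

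Before it accepts an offer from the supplier, an operator must know how much extra energy the reduction will cost and how to share the reduction among its trains. It is observed in~\cite{hkp26} that such a scheme is worthwhile only for a large fleet. A given reduction is then a small reduction for each train, which is the regime we solve. Our formula needs the speed of each train and the power it draws at the ends of the peak intervals. Both are known from the strategy that the train has already planned.

\subsection{Preliminary problem description}

A fleet of $m$ trains makes independent journeys during $[0,T]$. The trains, tracks and scheduled times may all differ. Left alone, each train follows its minimum-energy strategy, which we call its \emph{baseline}. Times $0=t_0<t_1<\dots<t_{n+1}=T$ are given, and on some of the intervals $(t_k,t_{k+1})$ the total consumption of the fleet is capped. We seek the least extra energy, over and above the baselines, with which the caps can be met.

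\subsection{Summary of the main results}

Consider a train with maximum power $A$ per unit mass. Let $\varphi(v)$ be the power per unit mass lost to resistance at speed $v$. If at time $t_k$ the baseline is in \emph{speedhold} at a speed $V$ below the speed limit and draws power $p\in(0,A)$ per unit mass, put
\begin{equation}\label{e:gamma}
\gamma_k=V\sqrt{\frac{2\,p\,(A-p)}{A\,\varphi''(V)}}.
\end{equation}
Otherwise put $\gamma_k=0$. Let $\Gamma_k$ be the mass-weighted sum of these numbers over the fleet, and let $M$ be the total mass. We assume the model and the regularity conditions of Section~\ref{s:btm}, which allow steep gradients and speed limits. If $\Gamma_1+\Gamma_2>0$, the least extra energy needed to remove $D$ joules from $(t_1,t_2)$ is
\begin{equation}\label{e:law}
\frac{D^3}{3(\Gamma_1+\Gamma_2)^2}\,\bigl(1+O(D/M)\bigr)\qquad\text{as }D/M\to0.
\end{equation}
The lower bound holds for all admissible strategies, although the problem is not convex. The leading term involves the interval and the track only through the values of $V$ and $p$ at the two ends.

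Theorem~\ref{t:cubic} proves the corresponding law for any fixed number of capped intervals, provided each run of consecutive capped intervals has at most one endpoint with $\Gamma_k=0$. It gives explicit strategies, and it shows that every optimal strategy shares the reduction among the trains in the same way to leading order. Corollary~\ref{c:one} draws the economic consequences. For example, a small payment of $\pi$ per joule removed buys a reduction proportional to $\sqrt\pi$.

Theorem~\ref{t:hard} concerns arbitrary caps. It is NP-hard to approximate the extra energy within any constant factor, and strongly NP-hard to compute the minimum total energy. This holds for the train used in the examples of~\cite{hkp26}, on tracks with a single ramp whose gradient is below any prescribed bound.

\subsection{Structure of the paper}

Section~\ref{s:not} lists the notation and Section~\ref{s:lr} reviews earlier work. Section~\ref{s:btm} describes the model and the assumptions on the baselines. In Section~\ref{s:ocp} we prove matching lower and upper bounds for one train, combine them into the law for a fleet, and then prove the hardness theorem. Section~\ref{s:con} concludes.

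\section{Notation}\label{s:not}

We use SI units. For one train all forces, powers and energies are per unit mass, and we omit the index $j$ of the train when possible. We write
\begin{itemize}
\item position $x\in[0,X]$, speed $v$, kinetic energy $e=v^2/2$,
\item traction $u_a$, braking $u_b$, resistance $r(v)$, gradient acceleration $g(x)$, speed limit $\bar v(x)$,
\item $\varphi(v)=vr(v)$ and $\psi(v)=v^2r'(v)$,
\item $f^*$ for the baseline value of a quantity $f$, and $\delta f=f-f^*$ at the same position,
\item $y=\delta e$ and $\omega=|\delta(1/v)|$,
\item $\Delta$ for the extra energy used on the whole journey,
\item $s_k$ for the extra energy used up to time $t_k$, so that $s_0=0$ and $s_{n+1}=\Delta$,
\item $M_j$ for the mass of train $j$, and $M=\sum_jM_j$.
\end{itemize}
We put $f^+=\max(f,0)$ and $f^-=\max(-f,0)$, and $\|\cdot\|$ is the maximum norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

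\section{Literature review}\label{s:lr}

The minimum-energy strategy for one train on graded track is classical. Khmelnitsky~\cite{khm}, Liu and Golovitcher~\cite{liu} and Albrecht \textit{et al.}~\cite{alb} derive it from the Pontryagin principle and explain how to compute it. Convexity in the kinetic energy is exploited by Lu \textit{et al.}~\cite{lu} with position as the independent variable, and by Moehle~\cite{moe} with time as the independent variable. Our problem has gradients attached to positions and caps attached to times, so neither formulation covers it.

Lemma~\ref{l:id} below uses the same convexity in an excess formula of the Weierstrass type, in the manner of Leitmann and Stalford~\cite{lei}. We claim no novelty for that idea. Speedhold is a singular arc. It is known that near such an arc the cost grows quadratically in the integral of the control variation, rather than in the variation itself~\cite{aro}. This is the underlying reason for the unusual exponent in~\eqref{e:law}.

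\subsection{Earlier work on energy consumption constraints}

Pam \textit{et al.}~\cite{pam} reported a feasibility study for high-speed trains, and Howlett, Pudney and Albrecht~\cite{hpa} optimized the switching points of those strategies. Kapsis \textit{et al.}~\cite{kap} treated fleets with simplified train models. The closest papers to ours are~\cite{hkp25} for one train and~\cite{hkp26} for a fleet. They show that on level track a train should accelerate just before energy becomes dearer and coast just after, and do the reverse when it becomes cheaper. Our strategies use these transitions. What we add is their cost, the division of the work among the trains, and a proof that nothing else does better to leading order, on level or graded track.

Peak reduction has also been studied as a discrete timetabling problem~\cite{bar}, and NP-hardness is known for timetables that synchronize braking with acceleration~\cite{roth}. In Theorem~\ref{t:hard} the timetable is fixed and every decision is continuous. We know of no earlier hardness result for the problem of~\cite{hkp26}.

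\section{The basic train model}\label{s:btm}

We use the point-mass model of~\cite{hkp26} with constant maximum power, and we add speed limits. Let $r(v)=r_0+r_1v+r_2v^2$ with $r_0,r_1\ge0$ and $r_2>0$. The function $g$ is bounded and piecewise continuous, and $\bar v$ is positive, piecewise constant and possibly infinite. With position as the independent variable the equation of motion is
\begin{equation}\label{e:motion}
e'=u_a-u_b-r(v)+g(x),\qquad 0\le u_a\le A/v,\qquad 0\le u_b\le B,
\end{equation}
where $B>\max(0,\sup g)$. A strategy is \emph{admissible} if $e$ is absolutely continuous and satisfies~\eqref{e:motion}, $v(0)=v(X)=0$, $0<v\le\bar v$ on $(0,X)$, and the train departs and arrives at its scheduled times. Its cost is $\int_0^Xu_a\,dx$. Since $e'<0$ at high speed, all admissible speeds are bounded by a constant. Since the power is at most $A$, all energies are bounded by $AT$.

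\subsection{The baseline strategy}

\begin{definition}\label{d:type}
An admissible strategy $(v^*,u_a^*,u_b^*)$ is of \emph{optimal type} if there are a constant $\lambda>0$, a finite measure $\nu\ge0$ with compact support in $(0,X)$ carried by $\{v^*=\bar v\}$, and a right-continuous function $\eta$ of locally bounded variation on $(0,X)$ with the following properties. First,
\begin{equation}\label{e:adj}
d\eta=\frac{\eta\,\psi(v^*)-\Lambda}{(v^*)^3}\,dx+d\nu,\qquad\text{where }\Lambda=\lambda-A(\eta-1)^+.
\end{equation}
Second, almost everywhere, $u_a^*=A/v^*$ if $\eta>1$, $u_a^*=0$ if $\eta<1$, $u_b^*=0$ if $\eta>0$, and $u_b^*=B$ if $\eta<0$. Third, $\eta>1$ near $x=0$ and $\eta<0$ near $x=X$.
\end{definition}

These are the classical necessary conditions~\cite{khm,liu,alb} in the normal case, with a positive multiplier for the journey time. We assume that each baseline is of optimal type and that
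\begin{equation}\label{e:R}
r_1\,\eta\,(v^*)^2\le\Lambda\qquad\text{almost everywhere on }(0,X).
\end{equation}
Lemma~\ref{l:id} shows that $\Lambda>0$. Hence \eqref{e:R} holds on every track when $r_1=0$, as in all the examples of~\cite{hkp26}. For $r_1>0$ it can be checked along the baseline, and by~\eqref{e:adj} it holds whenever $\eta$ is non-increasing.

\subsection{The state of the baseline at the fixed times}

If $t_k$ lies strictly inside the journey, let $x_k$ be the baseline position at time $t_k$. We assume that each $t_k$ is \emph{regular}, which means that it has one of three types.
\begin{itemize}
\item[(H)] \emph{Free speedhold.} Near $x_k$ we have $\eta=1$ and $v^*=V<\bar v$, the function $g$ is Lipschitz, and $p=V[r(V)-g(x_k)]$ lies in $(0,A)$. Here \eqref{e:adj} gives $\psi(V)=\lambda$.
\item[(L)] \emph{Speedhold at the limit.} Near $x_k$ we have $\eta=1$, the speed $v^*=\bar v$ is constant, and $\psi(\bar v)<\lambda$. Here \eqref{e:adj} shows that $\nu$ has a constant positive density.
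\item[(O)] \emph{Other.} Either $\eta(x_k)\ne1$, or $t_k$ is not strictly inside the journey.
\end{itemize}
The times excluded are those with $\eta=1$ that are not strictly inside an ordinary speedhold. Examples are a switching instant, a jump in gradient during speedhold, and a borderline speedhold with $p\in\{0,A\}$. We define $\gamma_k$ by~\eqref{e:gamma} for type (H) and put $\gamma_k=0$ for the other types.

\section{The optimal control problem}\label{s:ocp}

Let $E_k$ be the energy used by the fleet on $(t_k,t_{k+1})$, and let $\mathcal K\subset\{0,\dots,n\}$ index the capped intervals. We write the cap for $k\in\mathcal K$ as $E_k^*-d_k$. A negative $d_k$ permits an increase. Put
\[
S_k=\sum_jM_js_{j,k},\qquad \Delta_{\rm tot}=S_{n+1}=\sum_jM_j\Delta_j,
\]
so that $E_k-E_k^*=S_{k+1}-S_k$.

\begin{problem}\label{p:1}
Find the infimum $\Delta_{\min}$ of $\Delta_{\rm tot}$ over all admissible strategies for the $m$ trains such that $S_k-S_{k+1}\ge d_k$ for each $k\in\mathcal K$.
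\end{problem}

Sections~\ref{ss:id}--\ref{ss:ub} concern one train. The constants there depend on the train, its journey and the times $t_k$, but never on the strategy that is being compared with the baseline.

\subsection{An exact formula for the extra energy}\label{ss:id}

\begin{lemma}\label{l:id}
The function $\Lambda$ has a positive lower bound on $[a,X)$ for each $a>0$. Every admissible strategy satisfies
\begin{equation}\label{e:id}
\Delta=\int_0^X(\Pi+\Phi)\,dx+\int|y|\,d\nu,
\end{equation}
where
\begin{align*}
\Pi&=(1-\eta)^+u_a+(\eta-1)^+(A/v-u_a)+\eta^+u_b+\eta^-(B-u_b)\ \ge\ 0,\\
\Phi&=(v-v^*)^2\left[\frac{\Lambda}{v(v^*)^2}+\frac{\Lambda-r_1\eta(v^*)^2}{2(v^*)^3}\right]\ \ge\ \Lambda v\omega^2 .
\end{align*}
In particular $\Delta\ge0$, so the baseline is a global minimizer.
\end{lemma}

\begin{proof}
Where $\eta\ge1$, equation~\eqref{e:adj} gives $d\eta\ge A(v^*)^{-3}(\eta-1-\lambda/A)\,dx$. All jumps of $\eta$ are upward. By Gronwall's inequality, if $\eta\ge1+\lambda/A$ at some point then this remains true up to $X$. That is impossible because $\eta<0$ near $X$. Thus $\eta<1+\lambda/A$ everywhere. Since $\eta$ is upper semicontinuous and $\Lambda=\lambda$ near $X$, the first claim follows.

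By~\eqref{e:motion} we have $\delta u_a=(1-\eta)\,\delta u_a+\eta\,(y'+\delta u_b+\delta r)$. The rules for $u_a^*$ and $u_b^*$ in Definition~\ref{d:type} turn this into
\[
\delta u_a+\lambda\,\delta(1/v)=\Pi+\eta y'+\eta\,\delta r+\Lambda\,\delta(1/v).
\]
Integrate over $[a,b]\subset(0,X)$, and integrate $\eta y'$ by parts using~\eqref{e:adj}. Direct calculation gives
\[
\delta r-\frac{y\,\psi(v^*)}{(v^*)^3}=-\frac{r_1(v-v^*)^2}{2v^*},\qquad
\delta(1/v)+\frac{y}{(v^*)^3}=\frac{(v-v^*)^2(v+2v^*)}{2v(v^*)^3}.
\]
Also $y\le0$ where $v^*=\bar v$. Therefore
\[
\int_a^b\bigl[\delta u_a+\lambda\,\delta(1/v)\bigr]dx=\bigl[\eta y\bigr]_a^b+\int_a^b(\Pi+\Phi)\,dx+\int_{(a,b]}|y|\,d\nu.
\]

Near $0$ the function $\eta$ is bounded and $y\to0$. Near $X$ we have $|y|\le C(X-x)$ because braking is bounded, and $e^*\ge c(X-x)$ because $B>\sup g$. Thus $\psi(v^*)/(v^*)^3=r_1/v^*+2r_2$ is integrable there, and \eqref{e:adj} gives $|\eta|\le C(X-x)^{-1/2}$. Hence $\eta y\to0$ at both ends. Let $a\to0$ and $b\to X$. The left side tends to $\Delta$ because the journey times agree, and the integrals on the right converge monotonically. The lower bound for $\Phi$ is~\eqref{e:R}.
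\end{proof}

For any measurable $U\subset(0,X)$ the Cauchy--Schwarz inequality now gives
\begin{equation}\label{e:cs}
\Bigl(\int_U\omega\,dx\Bigr)^2\le\Bigl(\int_U\frac{dx}{v}\Bigr)\Bigl(\int_U\frac{\Phi}{\Lambda}\,dx\Bigr).
\end{equation}
The first factor on the right is the time spent in $U$.

\subsection{The energy moved across a fixed time}\label{ss:shift}

Choose $\ell>0$ so that, for each $k$ of type (H) or (L), the conditions defining the type hold throughout $[x_k-2\ell,x_k+2\ell]$. For type (H) this includes $0<V[r(V)-g(x)]<A$. Take $\ell$ small enough that these intervals are disjoint, lie in $(0,X)$ and contain no other $x_i$. Put $Z_k=[x_k-\ell,x_k+\ell]$, and let $Z$ be the union of the $Z_k$ of type (H).

Fix $a>0$ to the left of all these intervals and of all the $x_k$, and put $\Omega=\int_a^X\omega\,dx$. By~\eqref{e:cs} we have $\Omega\le C\Delta^{1/2}$. Since speeds are bounded, $|y|+|\delta r|\le C\omega$.

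The next lemma says that, to leading order, a train can move energy across $t_k$ only by storing it as kinetic energy, and only when $\eta(x_k)=1$.

\begin{lemma}\label{l:shift}
For types \textup{(H)} and \textup{(L)} we have $s_k=y(x_k)+O(\Omega+\Delta)$. For type \textup{(O)} we have $s_k=O(\Omega+\Delta)$.
\end{lemma}

\begin{proof}
If $t_k$ is not strictly inside the journey then $s_k$ is $0$ or $\Delta$. Otherwise the train passes $x_k$ within a time $\Omega$ of $t_k$, because it arrives at $X$ on schedule. Its power is at most $A$, so
\[
s_k=\Delta-\int_{x_k}^X\delta u_a\,dx+O(\Omega).
\]
Choose a Lipschitz function $\Theta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and has $\Theta(1)=1$. For type (O) require also $\Theta(\eta(x_k))=0$. Put $\chi=\Theta(\eta)$ and write
\[
\delta u_a=(1-\chi)\,\delta u_a+\chi\,\delta u_b+\chi\,\delta r+\chi y'.
\]
We have $1-\chi\le C|1-\eta|$, $\chi\le C\eta^+$ and $\eta<1+\lambda/A$. Hence the first three terms are bounded in absolute value by $C(\Pi+\omega)$, and their integrals over $(x_k,X)$ are $O(\Omega+\Delta)$.

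The function $\chi$ vanishes near $X$, and $|d\chi|\le C(dx+d\nu)$ on $[x_k,X)$ by~\eqref{e:adj}. Therefore
\[
\int_{x_k}^X\chi y'\,dx=-\chi(x_k)y(x_k)-\int_{(x_k,X)}y\,d\chi=-\chi(x_k)y(x_k)+O(\Omega+\Delta).
\]
Finally $\chi(x_k)$ is $1$ for types (H) and (L), and $0$ for type (O).
\end{proof}

We also need crude bounds on $y$. For types (H) and (L) we have $y'=e'\ge-C$ on $[x_k-2\ell,x_k+2\ell]$. Let $x\in Z_k$. If $y(x)>0$ then $y$ falls at rate at most $C$ to the right of $x$. If $y(x)<0$ then $|y|$ falls at rate at most $C$ to the left of $x$. As $y$ is bounded, the integrals of $|y|$ and $y^2$ over $[x_k-2\ell,x_k+2\ell]$ are at least $c\,y(x)^2$ and $c\,|y(x)|^3$ respectively. On this interval $\Phi\ge cy^2$, and for type (L) also $d\nu\ge c\,dx$. Lemmas~\ref{l:id} and~\ref{l:shift} now give
\begin{equation}\label{e:crude}
\sup_Z|y|\le C\Delta^{1/3},\qquad
|y(x_k)|\le C\Bigl(\int|y|\,d\nu\Bigr)^{1/2}\ \text{for type (L)},\qquad
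|s_k|\le C\Delta^{1/3}.
\end{equation}

For type (H) put
\[
\alpha=\frac{\varphi''(V)}{2V^3},\qquad b_+=\frac{A-p}{V},\qquad b_-=\frac pV .
\]
Here $b_+$ is the acceleration at $x_k$ under full power and $b_-$ is the deceleration when coasting. On $Z_k$ we have $\eta=1$ and $\Lambda=\psi(V)$. So, for small $y$,
\begin{equation}\label{e:local}
\Phi=\alpha y^2\bigl(1+O(|y|)\bigr),\qquad\text{and}\qquad
\alpha\Bigl(\frac1{b_+}+\frac1{b_-}\Bigr)=\frac1{\gamma_k^2}.
\end{equation}

\subsection{A lower bound for one train}\label{ss:lb}

For $z\in\mathbb R^n$ write $z\cdot s=\sum_{k=1}^nz_ks_k$ and
\[
G(z)=\tfrac23\sum_{k=1}^n\gamma_k|z_k|^{3/2},\qquad
\sigma_k(z)=\frac{\partial G}{\partial z_k}=\gamma_k\sgn(z_k)|z_k|^{1/2}.
\]

\begin{proposition}\label{p:lb}
For every admissible strategy and every $z\in\mathbb R^n$,
\begin{equation}\label{e:lb}
\Delta-z\cdot s+G(z)\ge-C\|z\|^2.
\end{equation}
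If $\|z\|\le1$ then, for each $k=1,\dots,n$,
\begin{equation}\label{e:lb2}
\Delta-z\cdot s+G(z)\ge c\,|s_k-\sigma_k(z)|^3-C\|z\|^2.
\end{equation}
\end{proposition}

\begin{proof}
Put $\zeta=\|z\|^{1/2}$. Since $s$ is bounded, it suffices to prove~\eqref{e:lb} for small $\zeta$. By~\eqref{e:crude} we have $z\cdot s\le C\zeta^2\Delta^{1/3}$, and this is at most $\Delta$ unless $\Delta\le C\zeta^3$. So we may assume that $\Delta\le C\zeta^3$, and hence that $|y|\le C\zeta$ on $Z$.

\emph{Step 1: removal of the rest of the journey.} Write $\Delta=\int_Z\Phi\,dx+\Delta_0$, where $\Delta_0$ collects the other non-negative terms in~\eqref{e:id}. We have $\omega\le C|y|$ on $Z$. Applying~\eqref{e:cs} to $[a,X)\setminus Z$ gives
\[
\Omega\le C\int_Z|y|\,dx+C\Delta_0^{1/2}.
\]
For type (L) we have $|y(x_k)|\le C\Delta_0^{1/2}$ by~\eqref{e:crude}. Lemma~\ref{l:shift} therefore yields
\[
z\cdot s\le\sum_{\rm(H)}|z_k||y(x_k)|+C\zeta^2\int_Z|y|\,dx+C\zeta^2\Delta_0^{1/2}+C\zeta^5.
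\]
Now $C\zeta^2\Delta_0^{1/2}\le\Delta_0+C\zeta^4$, and $\int_Z|y|^3dx\le C\zeta\Delta\le C\zeta^4$. Using~\eqref{e:local} and completing the square in $|y|$, we obtain
\begin{equation}\label{e:step1}
\Delta-z\cdot s\ge\sum_{\rm(H)}\Bigl\{\alpha\int_{Z_k}\bigl[(|y|-C\zeta^2)^+\bigr]^2dx-|z_k||y(x_k)|\Bigr\}-C\zeta^4,
\end{equation}
where $\alpha$ is the same for all these $k$ because $\psi(V)=\lambda$.

\emph{Step 2: the cost of a change in speed at $x_k$.} Fix $k$ of type (H) and put $h=|y(x_k)|\le C\zeta$. Consider the points with $|x-x_k|\le h/\min(b_+,b_-)$. They lie in $Z_k$, and at each of them $v=V+O(\zeta)$ and $g=g(x_k)+O(\zeta)$. Hence
\[
-b_--C\zeta-u_b\le y'\le b_++C\zeta .
\]
On $Z_k$ we have $\Pi=u_b$, so $\int_{Z_k}u_b\,dx\le\Delta\le C\zeta^3$. Integrating from $x_k$ shows that
\[
|y(x)|\ge h-b\,|x-x_k|-C\zeta^2,
\]
with $b=b_+$ on one side of $x_k$ and $b=b_-$ on the other. If $y(x_k)>0$ then $b_+$ applies on the left, and otherwise it applies on the right. Consequently
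\[
\alpha\int_{Z_k}\bigl[(|y|-C\zeta^2)^+\bigr]^2dx
\ge\frac\alpha3\Bigl(\frac1{b_+}+\frac1{b_-}\Bigr)\bigl[(h-C\zeta^2)^+\bigr]^3
\ge\frac{h^3}{3\gamma_k^2}-C\zeta^4.
\]
For every $h\ge0$ we have $h^3/(3\gamma_k^2)-|z_k|h\ge-\frac23\gamma_k|z_k|^{3/2}$. Substitution in~\eqref{e:step1} proves~\eqref{e:lb}.

\emph{Step 3: the refinement.} Let $q=s_k-\sigma_k(z)$, which is bounded. Apply~\eqref{e:lb} with $z_k$ replaced by $z_k+\theta$. The derivative of $G$ is H\"older continuous with exponent $1/2$, so
\[
\Delta-z\cdot s+G(z)\ge\theta q-C|\theta|^{3/2}-C\theta^2-C\|z\|^2 .
\]
Take $\theta=c\,q|q|$ with $c$ small. This gives~\eqref{e:lb2}.
\end{proof}

\subsection{A strategy that attains the bound}\label{ss:ub}

\begin{proposition}\label{p:ub}
Let $\sigma\in\mathbb R^n$ be sufficiently small, with $\sigma_k=0$ unless $t_k$ has type \textup{(H)}. Then there is an admissible strategy with
\[
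s_k=\sigma_k+O(\|\sigma\|^2)\quad(1\le k\le n),\qquad
\Delta=\sum_{\rm(H)}\frac{|\sigma_k|^3}{3\gamma_k^2}+O(\|\sigma\|^4).
\]
\end{proposition}

\begin{proof}
If $\sigma=0$ use the baseline. Otherwise, for each $k$ with $\sigma_k\ne0$, prescribe $e(x_k)=V^2/2+\sigma_k$ and modify the baseline as follows.
\begin{itemize}
\item If $\sigma_k>0$, use \emph{maximum acceleration} from speed $V$ up to $x_k$, and then \emph{coast} back to speed $V$.
\item If $\sigma_k<0$, \emph{coast} from speed $V$ up to $x_k$, and then use \emph{maximum acceleration} back to speed $V$.
\end{itemize}
The two switching points are found by integrating~\eqref{e:motion} backwards and forwards from $x_k$. The slope of $y$ is $b_++O(|\sigma_k|)$ under power and $-b_-+O(|\sigma_k|)$ when coasting. Thus the excursion has length $O(|\sigma_k|)$, and it stays inside $Z_k$ and below the speed limit. By~\eqref{e:local} it contributes $|\sigma_k|^3/(3\gamma_k^2)+O(\sigma_k^4)$ to $\int\Phi\,dx$. It changes the journey time by $O(\sigma_k^2)$.

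To restore the schedule, choose one $k$ with $\sigma_k\ne0$ and a fixed trapezoidal function $\beta\ge0$ supported in $[x_k+\ell/2,x_k+\ell]$. Add $\theta\beta$ to $e$, which is a slight change in the holding speed. For small $\theta$ the required traction stays strictly between its bounds. The journey time is a smooth function of $\theta$ with non-zero derivative, so some $\theta=O(\|\sigma\|^2)$ restores it. This adds $O(\|\sigma\|^4)$ to $\int\Phi\,dx$.

For the resulting strategy $\Pi=0$, $\int|y|\,d\nu=0$ and $\Omega=O(\|\sigma\|^2)$. Lemmas~\ref{l:id} and~\ref{l:shift} complete the proof.
\end{proof}

\subsection{The cubic law for a fleet}\label{ss:fleet}

Put $\Gamma_k=\sum_jM_j\gamma_{j,k}$ for $1\le k\le n$, and $\Gamma_0=\Gamma_{n+1}=0$. Call the index $k$ \emph{rigid} if $\Gamma_k=0$. A \emph{run} is a maximal sequence of consecutive capped intervals, and its \emph{endpoints} are the indices of the endpoints of all its intervals.

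\begin{problem}\label{p:2}
Find
\[
F(d)=\min\sum_{k:\,\Gamma_k>0}\frac{|S_k|^3}{3\Gamma_k^2}
\]
over $S_0,\dots,S_{n+1}\in\mathbb R$, subject to $S_k=0$ for rigid $k$ and $S_k-S_{k+1}\ge d_k$ for $k\in\mathcal K$.
\end{problem}

On each run the substitution $Y_k=S_k+\sum_{i<k}d_i$, with the sum taken over the run, turns the constraints into $Y_k\ge Y_{k+1}$. So Problem~\ref{p:2} is a weighted isotonic regression with cubic loss. The pool-adjacent-violators method~\cite{best} solves it with at most $n+1$ poolings. The size of this problem does not depend on the number of trains.

To state estimates that are uniform in the fleet we fix two numbers. Let $C_0$ bound, for all the trains, the numbers $\gamma_{j,k}$, the constants $C$ and $1/c$ in Proposition~\ref{p:lb}, and the implied constants and the reciprocal of the permitted size of $\sigma$ in Proposition~\ref{p:ub}. Let $\gamma_{\min}>0$ satisfy $\Gamma_k\ge\gamma_{\min}M$ for every non-rigid $k$. Such numbers exist for any given fleet. If the journeys are drawn from a fixed finite list, then $C_0$ does not depend on $m$.

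\begin{theorem}\label{t:cubic}
Suppose that each baseline is of optimal type and satisfies~\eqref{e:R}, that each $t_k$ is regular for each train, and that each run has at most one rigid endpoint. There are constants $\varepsilon_0,C>0$, depending only on $n$, $C_0$ and $\gamma_{\min}$, such that the following hold whenever
\[
0<\varepsilon:=\max_{k\in\mathcal K}d_k/M\le\varepsilon_0 .
\]
\begin{enumerate}
\item[\textup{(i)}] Problem~\ref{p:1} is feasible, and
\[
|\Delta_{\min}-F(d)|\le CM\varepsilon^4,\qquad C^{-1}M\varepsilon^3\le F(d)\le CM\varepsilon^3 .
\]
\item[\textup{(ii)}] Let $\bar S$ solve Problem~\ref{p:2}. Put $\bar\sigma_{j,k}=\gamma_{j,k}\bar S_k/\Gamma_k$, with the value $0$ for rigid $k$. The strategies of Proposition~\ref{p:ub}, with parameters $\bar\sigma_{j,k}+O(\varepsilon^2)$ given in the proof, meet every cap and have $\Delta_{\rm tot}\le F(d)+CM\varepsilon^4$.
\item[\textup{(iii)}] Let $L\ge0$. Any feasible strategies with $\Delta_{\rm tot}\le F(d)+LM\varepsilon^4$ satisfy
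\[
\frac1M\sum_jM_j\,|s_{j,k}-\bar\sigma_{j,k}|^3\le C(1+L)\,\varepsilon^4\qquad(1\le k\le n).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The reduced problem.} In each run let $k_0$ be the rigid endpoint if there is one, and any endpoint otherwise. Put $U_k=k_0-k$ at the endpoints of the run, and $U_k=0$ at indices that belong to no run. Then $U$ vanishes at rigid indices, $\|U\|\le n+1$, and $U_k-U_{k+1}=1$ for $k\in\mathcal K$.

The vector $M\varepsilon U$ is feasible for Problem~\ref{p:2}. Hence a minimizer $\bar S$ exists and $F(d)\le CM\varepsilon^3$. Since $\Gamma_k\le C_0M$, it follows that $\|\bar S\|\le CM\varepsilon$. Some $|\bar S_k|$ is at least $M\varepsilon/2$, and so $F(d)\ge cM\varepsilon^3$.

Problem~\ref{p:2} is convex with linear constraints. It therefore has Karush--Kuhn--Tucker multipliers $w_k\ge0$, and we put $w_k=0$ for $k\notin\mathcal K$. With $z_k=w_k-w_{k-1}$ for $1\le k\le n$, the optimality conditions give
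\begin{equation}\label{e:dual}
\bar S_k=\Gamma_k\sgn(z_k)|z_k|^{1/2},\qquad
F(d)=\sum_{k\in\mathcal K}w_kd_k-\sum_jM_jG_j(z).
\end{equation}
In particular $\bar\sigma_{j,k}=\sigma_{j,k}(z)$, and $|z_k|\le C\varepsilon^2$ at every non-rigid index. From any capped interval we can reach an uncapped one, moving either left or right, without crossing a rigid index. Hence $\|w\|\le C\varepsilon^2$ and $\|z\|\le C\varepsilon^2$.

\emph{The lower bound.} Take any feasible strategies. Multiply the constraints of Problem~\ref{p:1} by $w_k$ and sum by parts. Since $S_0=0$ and $S_{n+1}\ge0$,
\[
\sum_{k=1}^nz_kS_k\ \ge\ \sum_{k=1}^nz_kS_k-w_nS_{n+1}\ \ge\ \sum_{k\in\mathcal K}w_kd_k .
\]
Together with~\eqref{e:dual} this gives
\[
\Delta_{\rm tot}-F(d)\ge\sum_jM_j\bigl[\Delta_j-z\cdot s_j+G_j(z)\bigr].
\]
By~\eqref{e:lb} the right side is at least $-CM\varepsilon^4$. This is the lower bound in (i). Using~\eqref{e:lb2} instead gives (iii).

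\emph{The upper bound.} Put $\hat S=\bar S+L_0M\varepsilon^2U$, where the constant $L_0$ is chosen below and $\varepsilon\le1/L_0$. Apply Proposition~\ref{p:ub} to train $j$ with $\sigma_{j,k}=\gamma_{j,k}\hat S_k/\Gamma_k$, taken as $0$ for rigid $k$. These parameters are $O(\varepsilon)$, with a constant independent of $L_0$. Hence $|S_k-\hat S_k|\le C_1M\varepsilon^2$ for $0\le k\le n+1$, where $C_1$ is independent of $L_0$. For $k\in\mathcal K$ we obtain
\[
S_k-S_{k+1}\ge d_k+(L_0-2C_1)M\varepsilon^2 .
\]
So the choice $L_0=2C_1$ meets every cap. The extra energy is
\[
\Delta_{\rm tot}=\sum_{k:\,\Gamma_k>0}\frac{|\hat S_k|^3}{3\Gamma_k^2}+O(M\varepsilon^4)=F(d)+O(M\varepsilon^4).
\]
This proves (ii) and the rest of (i).
\end{proof}

\begin{remark}
The multipliers $w_k$ correspond to the weight factors of~\cite{hkp26}. Equation~\eqref{e:dual} shows that the energy moved across $t_k$ is proportional to the square root of the jump in the weight there. By~\eqref{e:gamma}, a train at a given speed is most useful when it draws half its maximum power.
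\end{remark}

\subsection{A single peak interval}

\begin{corollary}\label{c:one}
Let $n=2$ and $\Gamma=\Gamma_1+\Gamma_2$. Assume the conditions of Theorem~\ref{t:cubic} on the baselines and the times $t_k$. In \textup{(a)}, \textup{(b)} and \textup{(c)} let $\mathcal K=\{1\}$ and $d_1=D>0$.
\begin{enumerate}
\item[\textup{(a)}] If $\Gamma>0$ then $\Delta_{\min}=D^3/(3\Gamma^2)\cdot(1+O(D/M))$ as $D/M\to0$.
\item[\textup{(b)}] If $\Gamma_2>0$ and no train may leave its baseline before $t_1$, then the same formula holds with $\Gamma_2$ in place of $\Gamma$.
\item[\textup{(c)}] If $\Gamma=0$ then $\Delta_{\min}\ge cD^2/M$.
\item[\textup{(d)}] Suppose that energy has unit price and the operator is paid $\pi$ for each joule removed from $(t_1,t_2)$. As $\pi\downarrow0$, the supremum of the profit is $\frac23\Gamma\pi^{3/2}+O(M\pi^2)$. A train whose profit per unit mass is within $O(\pi^2)$ of its own supremum removes $(\gamma_{j,1}+\gamma_{j,2})\sqrt\pi+O(\pi^{2/3})$ joules per unit mass.
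\end{enumerate}
\end{corollary}

\begin{proof}
For (a), the solution of Problem~\ref{p:2} is $(\bar S_1,\bar S_2)=(\Gamma_1,-\Gamma_2)D/\Gamma$.

For (b) we have $S_1=0$ and $-S_2\ge D$. The lower bound follows by summing~\eqref{e:lb} over the fleet with $z=(0,-D^2/\Gamma_2^2)$. The upper bound is the construction in Theorem~\ref{t:cubic} with $\sigma_{j,1}=0$, which changes the baselines only after $t_1$.

For (c), summing~\eqref{e:lb} with $z=(\theta,-\theta)$ gives $\Delta_{\rm tot}\ge\theta D-CM\theta^2$ for all $\theta>0$. Take $\theta=D/(2CM)$.

For (d), the profit of train $j$ per unit mass is $z\cdot s_j-\Delta_j$ with $z=(\pi,-\pi)$. It is at most $G_j(z)+C\pi^2$ by~\eqref{e:lb}. Proposition~\ref{p:ub} with parameters $\sigma_{j,k}(z)$ achieves $G_j(z)-C\pi^2$. The last claim follows from~\eqref{e:lb2}.
\end{proof}

Thus, when $\Gamma$ grows in proportion to $m$, the cost of a fixed reduction falls like $m^{-2}$. When $\Gamma_1=\Gamma_2$, advance notice divides the cost by four to leading order.

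\begin{example}
In~\cite[Example~1]{hkp26} one train runs on level track with $r_0=6.75\times10^{-3}$, $r_1=0$, $r_2=5\times10^{-5}$ and $A=3$. Its baseline holds $V=26.68$ throughout a peak interval of $600$~s. Hence $p\approx1.130$ and $\gamma_1=\gamma_2\approx354$, and the baseline uses about $678$~J/kg on the interval. The leading term of~\eqref{e:law} is $6.65\times10^{-7}D^3$. The table compares it with the values reported in~\cite[Table~1]{hkp26}, which are rounded to whole units. All energies are in J/kg.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}\hline
cap & 600 & 400 & 200 & 0\\ \hline
reduction $D$ & 78 & 278 & 478 & 678\\ \hline
reported extra energy & 0 & 10 & 51 & 161\\ \hline
reported extra energy $\times\,10^7/D^3$ & -- & 4.7 & 4.7 & 5.2\\ \hline
leading term of~\eqref{e:law} & 0.3 & 14 & 73 & 207\\ \hline
\end{tabular}
\end{center}
The last three columns remove between $41\%$ and $100\%$ of the peak consumption, so these reductions are not small. The leading term overestimates their cost by about $30$ to $45\%$, but the cubic growth is still evident. \hfill$\Box$
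\end{example}

\subsection{Arbitrary constraints on graded track}\label{ss:hard}

The constants in Theorem~\ref{t:cubic} depend on the journeys. On a very long journey a train can change the time at which it reaches a hill at almost no cost, and a fleet must then decide which train climbs when. We show that this makes the general problem intractable.

All trains now have unit mass and the parameters used in~\cite{hkp26}, namely
\[
r_0=6.75\times10^{-3},\quad r_1=0,\quad r_2=5\times10^{-5},\quad A=3,\quad B=0.3 .
\]
There are no speed limits. An instance consists of rational distances, times, gradients and caps.

\begin{theorem}\label{t:hard}
Fix a rational $g_0\in(0,0.05]$. Given an instance of Problem~\ref{p:1} and an integer $\rho\ge2$, it is NP-hard to distinguish between
\[
\Delta_{\min}\le1/\rho\qquad\text{and}\qquad\Delta_{\min}\ge1 .
\]
This holds even when the instance is feasible, all trains have the same journey length and scheduled times, and each track is level except for one ramp on which $g$ is a constant in $[-g_0,0)$. For fixed $\rho$ the problem is strongly NP-hard.
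\end{theorem}

\begin{proof}
We reduce from bin packing, which is strongly NP-complete~\cite{gj}. The data are positive integers $a_1,\dots,a_m\le K$ and $q\le m$. The question is whether the $a_j$ can be divided into $q$ groups, each with sum at most $K$. In this proof constants depend only on $g_0$.

\emph{The instance.} Let $N=C_2m^2K\rho$, where $C_2$ is a sufficiently large integer constant. Put
\[
V_0=25,\qquad T=N^{10},\qquad X=V_0T,\qquad R=N^4,\qquad\kappa=\frac{g_0V_0}{2K}.
\]
Every train departs at time $0$ and arrives at time $T$. The ramp for train $j$ is $[X/2,\,X/2+V_0R/2]$, and on it $g=-g_0a_j/K$. Climbing it raises the potential energy by $\kappa Ra_j$.

Let $W=(T/2-N^6,\,T/2+N^6)$. It contains the $q$ \emph{slots}
\[
\bigl(T/2+2iR,\ T/2+(2i+1)R\bigr),\qquad i=1,\dots,q.
\]
The rest of $W$ consists of $q+1$ intervals, which we call \emph{gaps}. The cap on a gap $I$ is $m\varphi(V_0)|I|+\kappa R/4$. The cap on a slot $I$ is $m\varphi(V_0)|I|+\kappa R/4+\kappa RK$. There are no caps outside $W$. The instance can be written down in polynomial time, and for fixed $\rho$ its numerators and denominators are bounded by a polynomial in $m$ and $K$.

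\emph{The baselines.} For $V$ near $V_0$, consider maximum acceleration to $V$, speedhold at $V$, coast to $\psi(V)/\varphi'(V)$, and maximum brake. The ramp lies in the speedhold phase, which is possible because $\varphi(V_0)+g_0V_0\le2.2<A$. Put $\lambda=\psi(V)$, $\nu=0$ and $L_V(v)=\varphi'(V)v-\lambda$. On the four phases put, as in~\cite{hkp26} for the first three,
\[
\eta=\frac{A-L_V(v)}{A-\varphi(v)},\qquad\eta=1,\qquad\eta=\frac{L_V(v)}{\varphi(v)},\qquad\eta=\frac{L_V(v)}{\varphi(v)+Bv}.
\]
This function is continuous, and differentiation verifies~\eqref{e:adj}. So the strategy is of optimal type. Its journey time is continuous in $V$ and equals $X/V+O(1)$. Hence some $V=V_0+O(1/T)$ gives the scheduled time. By Lemma~\ref{l:id} this is the baseline, and its speed profile is the same for every $j$. It passes each $x\in[X/8,7X/8]$ at time $x/V_0+O(1)$, and $\Lambda=\lambda$ on $[X/8,X)$.

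\emph{Changing the time of the climb.} Let $|\theta|\le2N^6$. Add to $e^*$ a multiple of a trapezoid of fixed shape in $x/X$ supported in $(X/8,X/4)$, chosen to delay the train by $\theta$. Add another, supported in $(3X/4,7X/8)$, to recover the delay. Their heights are $O(|\theta|/T)$, so the strategy is admissible. By~\eqref{e:id} its extra energy is $O(\theta^2/T)$.

This train holds speed $V$ throughout $W$. It enters the ramp at time $T/2+\theta+O(1)$ and stays on it for a time $R/2+O(1)$. Its consumption on an interval $I\subset W$ is $\varphi(V_0)|I|+O(1)$ plus the potential energy gained during $I$. Over the fleet the $O(1)$ terms total less than $\kappa R/4$.

If $\theta=-2N^6$ for every train, then all the climbs finish before $W$. Hence the instance is feasible.

\emph{A packing gives a small cost.} Given a packing, delay each train in group $i$ by $\theta=(2i+\frac14)R$. Its climb then lies inside slot $i$. Every cap is met, and
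\[
\Delta_{\rm tot}\le Cm\,(mR)^2/T=Cm^3/N^2\le1/\rho .
\]

\emph{A small cost gives a packing.} Suppose that some feasible strategies have $\Delta_{\rm tot}\le1$. Then $\Delta_j\le1$ for every $j$. By~\eqref{e:cs}, applied to $[x,X)$, each train passes each $x\in[X/4,3X/4]$ at time $x/V_0+O(N^5)$. Thus it stays in $[X/4,3X/4]$ throughout $W$, and its whole climb takes place within $W$.

Let $I\subset W$ be an interval, and let $U$ be the part of the track covered by train $j$ during $I$. By~\eqref{e:cs} again,
\[
\bigl||U|-V|I|\bigr|\le V\int_U\omega\,dx\le C|I|^{1/2}\le CN^3 .
\]
Hence $|U|=V_0|I|+O(N^3)$. In particular the climb takes a time $R/2+O(N^3)<R$, so it meets at most one slot.

Let $h_j(I)$ be the potential energy gained by train $j$ during $I$. Kinetic energy is bounded, braking only adds to the consumption, and $\varphi$ is convex. So the consumption of train $j$ on $I$ is at least
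\[
\int_I\varphi(v)\,dt+h_j(I)-C\ \ge\ \varphi(V_0)|I|+\varphi'(V_0)\bigl(|U|-V_0|I|\bigr)+h_j(I)-C,
\]
and hence at least $\varphi(V_0)|I|+h_j(I)-CN^3$. The choice of $N$ makes $CmN^3<\kappa R/12$. The caps therefore imply
\[
\sum_jh_j(I)<\kappa R/3\quad\text{for a gap},\qquad
\sum_jh_j(I)<\kappa RK+\kappa R/3\quad\text{for a slot}.
\]
Each climb gains at least $\kappa R$, so it cannot lie within one gap. It therefore meets exactly one slot. Put $j$ in group $i$ if its climb meets slot $i$. The climbs of group $i$ take place in that slot and the two adjacent gaps. Consequently $\kappa R\sum a_j<\kappa R(K+1)$ for the group, and its sum is at most $K$.

It follows that $\Delta_{\min}\ge1$ when no packing exists.
\end{proof}

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\Delta_{\min}$ within any constant factor. It is also strongly NP-hard to compute the minimum total energy to within $1/10$. To see this, take $\rho=2$ and subtract the value computed without caps from the value computed with them.

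\section{Conclusions}\label{s:con}

Under the assumptions of Section~\ref{s:btm}, a fleet on graded track meets a small reduction most cheaply by storing kinetic energy in the trains that are in speedhold at the ends of the capped intervals. The cost is cubic in the reduction, and the share of each train is given by~\eqref{e:gamma}. The strategies require only local changes to plans that the trains have already computed. For arbitrary constraints a single gentle ramp on each track makes the problem NP-hard, even to approximate. An efficient algorithm for graded track that is guaranteed to meet the caps at nearly minimal extra cost must therefore restrict the instances in some way, unless $\mathrm P=\mathrm{NP}$.

Theorem~\ref{t:cubic} is a leading-order result and does not give the exact optimum for a finite reduction. Finding the term of order $\varepsilon^4$ would improve its accuracy for the larger reductions in the example. We have not treated regenerative braking, other traction curves, or safe separation of trains on a shared track.

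\end{document}
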